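\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Copt}{\mathcal{C}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{\textbf{The Exact Regret of Auxiliary-Loss-Free Load Balancing\\
in Sparse Mixture-of-Experts}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Auxiliary-Loss-Free Load Balancing (ALF-LB) spreads tokens over the experts of a sparse Mixture-of-Experts layer by adding biases to the routing scores and adjusting them from the observed loads. \citet{hz} bounded its expected regret over $N$ batches by a multiple of $\ln N$, assuming independent scores and a known strong convexity modulus. We determine the optimal coefficient of $\ln N$. First, we give a single-shot, self-tuning form of ALF-LB that sees only the loads and has regret at most $(\Copt+o(1))\ln N$, for an explicit constant $\Copt$ of the score law. The only condition on the law is a second-order expansion of the conjugate of the expected objective. Scores within a batch may be dependent or tied, and the objective may be nonsmooth. In the setting of Han and Zhong, $\Copt$ is smaller than their coefficient by a factor of at least the batch size. Then, we show that the condition holds for almost every reweighting of any full-support law, softmax laws included. Finally, we prove that no policy beats $\Copt$ outside a null set of reweightings, even if it sees all past scores. To leading order, the loads are therefore as useful for balancing as the scores themselves.
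\end{abstract}

\section{Introduction: The Cost of Learning Expert Biases}

Many large AI models are built from sparse Mixture-of-Experts (s-MoE) layers, which send each token to a few of many parallel subnetworks \citep{shazeer}. The savings depend on an even division of work, since busy experts delay the layer and idle ones go untrained. The right correction to the router depends on the distribution of its scores and has to be learned while tokens are being routed. This paper asks how much that learning must cost.

\subsection{s-MoE Routing with Biases}

A batch is an array $\Gamma=(\gamma_{ik})\in(0,1)^{T\times E}$ of affinity scores between $T$ tokens and $E$ experts. Given biases $p\in\R^E$, token $i$ goes to the $K$ experts with the largest $\gamma_{ik}+p_k$, where $1\le K<E$. Ties are broken by any fixed measurable rule. The load vector $A$ counts the tokens sent to each expert, and the target load is $L=KT/E$. The biases are dual variables for the balanced assignment problem, whose dual objective is
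\[
f(p;\Gamma)=\sum_{i=1}^T\max_{|S|=K}\sum_{k\in S}(\gamma_{ik}+p_k)-L\sum_{k=1}^Ep_k .
\]
This function is convex and is unchanged when a multiple of $\ones$ is added to $p$. The load error $g=A-L\ones$ is a subgradient, and
\[
g\in\Z:=\Big\{z\in\R^E:\sum_kz_k=0\Big\},\qquad \|g\|\le\sigma:=T\sqrt{K(1-K/E)} .
\]

Let the batches $\Gamma_1,\Gamma_2,\dots$ be i.i.d.\ with law $P$, and let $p^*$ minimize $\f(p)=\E f(p;\Gamma)$. A \emph{policy} chooses $p_n$ as a measurable, possibly randomized, function of $\Gamma_1,\dots,\Gamma_{n-1}$. Its regret is
\[
R_N=\sum_{n=1}^N\big(f(p_n;\Gamma_n)-f(p^*;\Gamma_n)\big).
\]

\subsection{Regret of Load Balancing: Background and Related Work}

\citet{wang} introduced ALF-LB, which moves each bias against its load error once per batch. \citet{hz} gave it the dual interpretation above and analyzed the update $p_{n+1}=p_n-g_n/(\mu_Kn)$. Their Theorem~17 states that
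\begin{equation}\label{eq:hz}
\E R_N\le\frac{\sigma^2}{2\mu_K}(1+\ln N).
\end{equation}
It assumes that scores are i.i.d.\ across tokens and independent across experts, with bounded densities that are continuous and positive on $(0,1)$. It also assumes that the iterates and $p^*$ lie in a region where $\f$ is $\mu_K$-strongly convex on $\Z$. Independence excludes softmax scores, which sum to one. The step-size requires $\mu_K$, and there is no accompanying lower bound.

Later work treats the biases as a feedback controller \citep{hou,jin} or computes them from quantiles of the scores \citep{neit}. For $K=1$, minimizing $\f$ is a semi-discrete optimal transport problem. There, \citet{genans} obtain $O(1/n)$ rates for projected stochastic gradient methods, under conditions that make the objective smooth and strongly convex near the optimum. We know of no earlier result identifying the optimal coefficient in \eqref{eq:hz}.

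\subsection{Contributions and Organization of Paper}

Section~\ref{sec:frame} defines \emph{regular} laws and a constant $\Copt(P)$. Every law covered by \eqref{eq:hz} is regular and has $\Copt(P)\le T^{-1}\sigma^2/(2\mu_K)$ (Proposition~\ref{prop:hz}). The same section gives a self-tuning update that uses only the loads and needs no knowledge of $P$ or $N$. Section~\ref{sec:det} proves inequalities that this update satisfies on every sequence of batches. Section~\ref{sec:stoch} deduces a finite-time bound and our main result (Theorem~\ref{thm:main}):
\[
\E R_N\le\big(\Copt(P)+o(1)\big)\ln N\qquad\text{for every regular }P .
\]
Section~\ref{sec:opt} shows that (i) almost every reweighting of a full-support law is regular, (ii) no policy improves on $\Copt$ outside a null set of reweightings, and (iii) no policy has logarithmic regret for all laws.

Three limits should be kept in mind. Our update extends the one in \eqref{eq:hz}, and is not the constant-step sign rule of \citet{wang}. Batches are still i.i.d.\ over time. The $o(\ln N)$ term depends on $P$ and contains the cost of the first iterations, which can be proportional to $T$.

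\subsubsection{Stochastic Approximation and Online Learning: Connections and Related Works}

The closest precedent is \citet{lai}, who attain the optimal logarithmic cumulative cost in scalar stochastic approximation by estimating the slope at the root. \citet{wei} treats the multivariate case with a nonsingular Jacobian. Our objective need not even be differentiable at $p^*$. Efficient \emph{estimators} are known for smooth problems \citep{pj} and for constrained or nonsmooth problems with an active manifold \citep{duchi,davis}. Those methods query gradients at one sequence of points and report its average. A balancer pays for the points it queries, and we assume no manifold structure.

The parts of our update come from online learning. Logarithmic regret without knowledge of curvature is well established \citep{metagrad,maler,asgari}. We borrow the idea of betting on an offset from the running average \citep{co}, the addition of two learners \citep{cut19}, and the treatment of constraints in \citet{cut20}. Online learning of a preconditioner appears in \citet{gao} and \citet{zhang}, and our short-memory averages are those of \citet{shamir}. The new step is the proof of Theorem~\ref{thm:main}. It bounds a \emph{conjugate} regret with the exact constant, and then uses the short-memory averages to show that the two regrets agree to first order.

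Alexandrov's theorem is a familiar source of generic second-order behavior under linear perturbations; see \citet{dil}. Here the target load stays fixed and the law is perturbed. Our lower bound uses tilted laws, as in \citet{duchi}, and has the almost-everywhere form of the bounds of \citet{lecam} and \citet{rissanen}.

\section{A Conjugate Framework for Optimal Regret}\label{sec:frame}

All vectors and matrices in Sections~\ref{sec:frame}--\ref{sec:stoch} live on $\Z$, and $\|x\|_B^2=\ip{x}{Bx}$. Put $D=\Z\cap[-2,2]^E$. We say that $P$ has \emph{full support} if its support is $\mathcal S^T$, where $\mathcal S$ is either the cube $[0,1]^E$ (sigmoid scores) or the probability simplex (softmax scores). No density is required.

\subsection{The Optimal Biases}

\begin{lem}\label{lem:min}\textbf{(Minimizers)}
For every $P$, the function $\f$ has a minimizer in $\Z$. Each such minimizer $p^*$ has the following properties.
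\begin{enumerate}[label=\alph*.]
\item There is a measurable $g^*(\Gamma)\in\partial f(p^*;\Gamma)$ with $\E g^*=0$.
\item The point $p^*$ lies in the interior of $D$ relative to $\Z$.
\item If $P$ has full support, then $\max_kp_k^*-\min_kp_k^*<1$.
\end{enumerate}
\end{lem}
\begin{proof}
On $\Z$ we have $\f(p)\ge T\max_{|S|=K}\sum_{k\in S}p_k$. The right side is positively homogeneous and positive for $p\ne0$, so a minimizer exists. As $\Gamma$ varies, $\partial f(p^*;\Gamma)$ ranges over finitely many polytopes $F$. Taking expectations of directional derivatives gives
\begin{equation}\label{eq:mink}
\partial\f(p^*)=\sum_F\Pr\big(\partial f(p^*;\Gamma)=F\big)\,F .
\end{equation}
This set contains $0$, which proves (a).

Let $t$ be the $K$-th largest coordinate of $p^*$. An expert with $p^*_k\ge t+1$ belongs to every Top-$K$ set, and one with $p^*_k\le t-1$ belongs to none. Both contradict $\E g^*_k=0$. So the coordinates of $p^*$ differ by less than $2$. They sum to zero, which proves (b).

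For (c), sort the experts so that $p_1^*\ge\dots\ge p_E^*$, and suppose $p_1^*-p_E^*\ge1$. Every token then ranks expert $1$ strictly above expert $E$, so $g_1^*\ge g_E^*$. With positive probability, some token has its unique largest score at $1$ and its unique smallest score at $E$. In that event $g_1^*>g_E^*$, contradicting (a).
\end{proof}

\subsection{Regular Laws and the Optimal Constant}

Define the excess loss and its convex conjugate by
\[
\Delta(x)=\f(p^*+x)-\f(p^*),\qquad \Psi(z)=\sup_{x\in\Z}\{\ip zx-\Delta(x)\}.
\]
Both are nonnegative and vanish at $0$.

\begin{defn}
The law $P$ is \emph{regular} if, for some minimizer $p^*$ and some positive semidefinite matrix $J$,
\[
\Psi(z)=\tfrac12\|z\|_J^2+o(\|z\|^2)\qquad\text{as }z\to0 .
\]
In that case we set
\[
\Copt(P)=\tfrac12\E\|g^*\|_J^2=\tfrac12\tr\big(J\operatorname{Cov}(g^*)\big).
\]
\end{defn}

The next lemma shows in particular that $p^*$ is unique and that $\Copt(P)$ does not depend on the choice of $g^*$.

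\begin{lem}\label{lem:reg}\textbf{(Consequences of Regularity)}
Let $P$ be regular, $\delta>0$ and $B=J+\delta I$.
\begin{enumerate}[label=\alph*.]
\item There is a constant $C_\delta$ such that, for all $x,z\in\Z$,
\[
\tfrac12\|x\|_{B^{-1}}^2\le\Delta(x)+C_\delta\|x\|^4,\qquad
\tfrac12\|z\|_B^2\le\Psi(z)+\delta\|z\|^2+C_\delta\|z\|^4 .
\]
\item There is $\mu>0$ such that
\begin{equation}\label{eq:qg}
\Delta(x)\ge\tfrac\mu2\|x\|^2\qquad\text{whenever }p^*+x\in D .
\end{equation}
\item Almost surely, $Jg=Jg^*$ for all $g\in\partial f(p^*;\Gamma)$.
\end{enumerate}
\end{lem}
\begin{proof}
For small $z$, regularity gives $\Psi(z)\le\frac12\|z\|_B^2\le\Psi(z)+\delta\|z\|^2$. For small $x$, taking $z=B^{-1}x$ gives $\Delta(x)\ge\ip zx-\Psi(z)\ge\frac12\|x\|_{B^{-1}}^2$. Away from $0$ the quartic terms dominate, so (a) holds. By convexity, the local quadratic bound on $\Delta$ implies a linear lower bound outside a small ball. Since $D$ is bounded, (b) follows.

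If $z\in\partial\f(p^*)$, then $\Psi(tz)=0$ for $t\in[0,1]$, and so $Jz=0$. Hence $J$ is constant on each polytope with positive weight in \eqref{eq:mink}, which is (c).
\end{proof}

Singular $J$ is not an exceptional case. Suppose $T=1$ and one score vector has probability greater than $K/E$. That vector must be tied at $p^*$, since otherwise its experts would be overloaded. Then $\f$ has a kink at $p^*$, and the kink survives all small changes of $P$ in total variation.

\begin{prop}\label{prop:hz}\textbf{(Comparison with the Earlier Bound)}
Every law satisfying the distributional assumptions of \eqref{eq:hz} is regular. If $p^*$ also lies in the region assumed there, then
\[
\Copt(P)\le\frac1T\cdot\frac{\sigma^2}{2\mu_K}.
\]
\end{prop}
\begin{proof}
Let $\varphi_k$ be the score density of expert $k$. By \citet[Proposition~14]{hz}, the second derivative of $\f$ at $p$ in direction $x$ is $T\sum_{k<l}\nu_{kl}(p)(x_k-x_l)^2$, where
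\[
\nu_{kl}(p)=\int\varphi_k(t-p_k)\,\varphi_l(t-p_l)\,
\Pr\big(\#\{m\ne k,l:\gamma_{1m}+p_m>t\}=K-1\big)\,dt .
\]
These weights are continuous by dominated convergence. They are positive at $p^*$ by Lemma~\ref{lem:min}c. Thus $\Delta(x)=\frac12\|x\|_H^2+o(\|x\|^2)$ with $H\succ0$. For small $z$, the supremum defining $\Psi(z)$ is attained at $x=O(\|z\|)$, so $P$ is regular with $J=H^{-1}$.

The vector $g^*$ is a sum of $T$ independent centered vectors, each of squared norm $K(1-K/E)$. So $\E\|g^*\|^2=\sigma^2/T$, and the bound follows from $H\succeq\mu_KI$.
\end{proof}

For example, independent uniform scores have $p^*=0$ and $\nu_{kl}(0)=1/(E-1)$, so $\Copt=\frac K2(1-\frac KE)(1-\frac1E)$. At the sizes used by \citet{hz}, namely $E=64$, $K=6$ and $T=2^{18}$, this is about $2.68$. The coefficient in \eqref{eq:hz} exceeds $7\times10^5$.

\subsection{Deriving a Self-Tuning Update from ALF-LB}\label{sec:alg}

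A bar denotes a running average, $\bar p_n=\frac1n\sum_{m\le n}p_m$, with value $0$ at $n=0$. Put $c_n=(n-1)/n$. As in \citet{lai}, the update $p_{n+1}=p_n-(u/n)g_n$ can be rewritten as $p_{n+1}=\bar p_n-u\bar g_n$. We keep this form and learn the offset from $\bar p_n$.

The offset is built from the average of normalized load errors $h_n$, defined in Step~3 below, and from averages of the biases with shorter memory. For each integer $j\ge2$, let
\[
y_n^j=\bar p_n\quad(n\le2^j),\qquad
y_n^j=\Big(1-\frac jn\Big)y_{n-1}^j+\frac jn\,p_n\quad(n>2^j).
\]
A parameter $\theta=(M,\alpha)$ consists of a matrix $M$ and a sequence $(\alpha_j)_{j\ge2}$, with $\|\theta\|^2=\|M\|_F^2+\sum_j\alpha_j^2$. Define a linear map $\Phi_n$, and a bound $\phi_n$ on its operator norm, by
\[
\Phi_n\theta=M\bar h_{n-1}+\sum_{j\ge2}2^{-j}\alpha_j(\bar p_{n-1}-y^j_{n-1}),\qquad
\phi_n^2=\|\bar h_{n-1}\|^2+\sum_{j\ge2}4^{-j}\|\bar p_{n-1}-y^j_{n-1}\|^2 .
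\]

\paragraph{Self-tuning ALF-LB.} Start from $b_1=1$, $Z_0=0$ and $V_0=1$. At iteration $n$:
\begin{enumerate}
\item Set $V_n=V_{n-1}+\phi_n^2$ and $\theta_n=Z_{n-1}/\sqrt{V_n}$.
\item Set $w_n=\bar p_{n-1}-b_n\bar h_{n-1}-\Phi_n\theta_n$, and let $p_n$ be the projection of $w_n$ onto $D$.
\item Route the batch with $p_n$ and observe the load error $g_n$. Let $h_n$ be the projection of $g_n/\sigma$ onto $\{h\in\Z:\ip h{w_n-p_n}\ge0\}$.
\item Set $b_{n+1}=b_n\big(1+\frac14c_n\ip{h_n}{\bar h_{n-1}}\big)$ and $Z_n=Z_{n-1}+c_n\Phi_n^*h_n$, where $\Phi_n^*$ is the adjoint.
\end{enumerate}
Only indices $j\le\log_2n$ contribute, and projection onto $D$ is a common shift followed by clipping. An iteration therefore takes $O(E^2+E\log n)$ operations beyond the routing itself, whatever the batch size.

If $w_n\in D$, then $\sigma h_n=g_n$. In general, $\sigma h_n-g_n$ is a nonnegative multiple of $w_n-p_n$, which is an outward normal to $D$ at $p_n$. Hence
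\begin{equation}\label{eq:trim}
\|h_n\|\le\|g_n\|/\sigma\le1,\qquad
\ip{g_n}{p_n-p}\le\sigma\ip{h_n}{p_n-p}\quad\text{for all }p\in D .
\end{equation}

\section{Analysis for the Deterministic Case}\label{sec:det}

\subsection{Section Assumptions and Notation}

In this section the batches are arbitrary. Fix $p^\circ\in D$ and put $x_n=p_n-p^\circ$. Sums run over $1\le n\le N$ unless marked otherwise. Define
\[
\mathcal L_N=\sum\ip{h_n}{x_n},\qquad \mathcal G_N=\sum c_n\ip{h_n}{\bar p_{n-1}-p_n}.
\]
The first is the linearized regret, and the second is the gain from departing from the running average. For $B\succ0$, let
\[
X_N(B)=\sum\|x_n\|_{B^{-1}}^2,\qquad
S_N(B)=\sum\frac{\|h_n\|_B^2}n,\qquad
Q_N(B)=\sum c_n\|\bar h_{n-1}\|_B^2+N\|\bar h_N\|_B^2 .
\]
We omit the argument when $B=I$. Note that $S_N\le1+\ln N$ and $\sum\|\bar h_n\|^2\le2Q_N$.

\subsection{Accounting for the Update}

\begin{lem}\label{lem:acc}\textbf{(Centered Accounting)}
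For every $B\succ0$,
\begin{align}
\mathcal L_N+\mathcal G_N&\le\sqrt{X_N(B)\,Q_N(B)},\label{eq:acc1}\\
2\sum c_n\ip{h_n}{B\bar h_{n-1}}&=Q_N(B)-S_N(B).\label{eq:acc2}
\end{align}
\end{lem}
\begin{proof}
By induction on $N$, any two sequences $a,a'$ satisfy
\[
\sum\ip{a_n}{a_n'}=\sum c_n\ip{a_n-\bar a_{n-1}}{a'_n-\bar a'_{n-1}}+N\ip{\bar a_N}{\bar a_N'}.
\]
The pair $(h,Bh)$ gives \eqref{eq:acc2}. The pairs $(h,x)$ and $(x,B^{-1}x)$ give
\begin{align*}
\mathcal L_N+\mathcal G_N&=-\sum c_n\ip{\bar h_{n-1}}{x_n-\bar x_{n-1}}+N\ip{\bar h_N}{\bar x_N},\\
X_N(B)&=\sum c_n\|x_n-\bar x_{n-1}\|_{B^{-1}}^2+N\|\bar x_N\|_{B^{-1}}^2 .
\end{align*}
Now \eqref{eq:acc1} is the Cauchy--Schwarz inequality.
\end{proof}

\begin{lem}\label{lem:gain}\textbf{(Gain from Tuning)}
We have $b_{N+1}>0$, $16\ln b_{N+1}\ge Q_N-2S_N$, and
\begin{equation}\label{eq:gain}
\mathcal G_N\ge4(b_{N+1}-1)+\frac{\|Z_N\|^2}{2\sqrt{V_N}}-\sqrt{V_N}.
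\end{equation}
\end{lem}
\begin{proof}
Let $m_n=c_n\ip{h_n}{\bar h_{n-1}}\in[-1,1]$. Then $\sum m_n^2\le Q_N$, and $2\sum m_n=Q_N-S_N$ by \eqref{eq:acc2}. The claims on $b_{N+1}=\prod(1+m_n/4)$ follow from $\ln(1+t)\ge t-t^2$ for $|t|\le\frac14$.

Let $\zeta_n=c_n\Phi_n^*h_n$, so that $\|\zeta_n\|\le\phi_n$. Since $\ip{h_n}{w_n-p_n}\ge0$,
\[
\mathcal G_N\ge\sum c_n\ip{h_n}{\bar p_{n-1}-w_n}=\sum b_nm_n+\sum\ip{\theta_n}{\zeta_n}.
\]
The first sum on the right equals $4(b_{N+1}-1)$. For the second, expanding $\|Z_{n-1}+\zeta_n\|^2$ gives
\[
\ip{\theta_n}{\zeta_n}\ge\frac{\|Z_n\|^2}{2\sqrt{V_n}}-\frac{\|Z_{n-1}\|^2}{2\sqrt{V_{n-1}}}-\frac{\phi_n^2}{2\sqrt{V_n}} .
\]
Sum over $n$ and use $\phi_n^2/(2\sqrt{V_n})\le\sqrt{V_n}-\sqrt{V_{n-1}}$.
\end{proof}

\begin{lem}\label{lem:avg}\textbf{(Size of the Averages)}
For every $j\ge2$,
\begin{equation}\label{eq:avg}
N\|y_N^j-p^\circ\|^2+(j-1)\sum_{2^j<n\le N}\|y_{n-1}^j-p^\circ\|^2\le jX_N .
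\end{equation}
Moreover, $V_N\le1+2Q_N+X_N$ and $N\phi_{N+1}^2\le Q_N+X_N$.
\end{lem}
\begin{proof}
For $N\le2^j$, \eqref{eq:avg} follows from $N\|\bar x_N\|^2\le X_N$. For $n>2^j$, convexity gives
\[
n\|y_n^j-p^\circ\|^2\le(n-j)\|y_{n-1}^j-p^\circ\|^2+j\|x_n\|^2,
\]
and \eqref{eq:avg} follows by induction. Hardy's inequality $\sum\|\bar x_n\|^2\le4X_N$ and \eqref{eq:avg} give $\sum\|\bar p_{n-1}-y_{n-1}^j\|^2\le12X_N$. Since $\sum_{j\ge2}4^{-j}=\frac1{12}$, this bounds $V_N$. Finally, $N\|\bar p_N-y_N^j\|^2\le2(1+j)X_N$ and $\sum_{j\ge2}2(1+j)4^{-j}<1$.
\end{proof}

\subsection{Three Pathwise Guarantees}

\begin{thm}\label{thm:path}\textbf{(Pathwise Bounds)}
The following hold for all $\beta\ge1$, $B\succ0$ and $j\ge2$.
\begin{enumerate}[label=\alph*.]
\item $\mathcal L_N+\frac\beta4Q_N\le X_N/\beta+2\beta S_N+16\beta\ln(4\beta)$.
\item $\mathcal L_N\le\frac12X_N(B)+\frac12S_N(B)+\big(5+\frac12\|B\|_F^2\big)\sqrt{V_N}$.
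\item $\sum c_n\ip{h_n}{p_n-y_{n-1}^j}\le\big(5+\frac12\,4^j\big)\sqrt{V_N}$.
\end{enumerate}
\end{thm}
\begin{proof}
By \eqref{eq:acc1} and \eqref{eq:gain}, $\mathcal L_N\le\sqrt{X_NQ_N}+\sqrt{V_N}+4-4b_{N+1}$. Part (a) follows by inserting
\begin{gather*}
\sqrt{X_NQ_N}\le\frac{X_N}{2\beta}+\frac{\beta Q_N}2,\qquad
\sqrt{V_N}\le2\beta+\frac{1+2Q_N+X_N}{8\beta},\\
4b_{N+1}\ge16\beta\Big(1+\ln\frac{b_{N+1}}{4\beta}\Big)\ge16\beta+\beta(Q_N-2S_N)-16\beta\ln(4\beta).
\end{gather*}
Since $V_N\ge1$, \eqref{eq:gain} also gives, for every $\theta$,
\[
\mathcal G_N\ge\ip\theta{Z_N}-\big(5+\tfrac12\|\theta\|^2\big)\sqrt{V_N},
\qquad\text{where}\quad\ip\theta{Z_N}=\sum c_n\ip{h_n}{\Phi_n\theta}.
\]
For $\theta=(B,0)$, \eqref{eq:acc2} gives $\ip\theta{Z_N}=\frac12(Q_N(B)-S_N(B))$. Combining this with \eqref{eq:acc1} proves (b). For (c), take $M=0$, $\alpha_j=2^j$ and all other entries zero.
\end{proof}

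\section{Stochastic Analysis via Conjugate Regret}\label{sec:stoch}

From now on the batches are i.i.d.\ and $p^\circ=p^*$. Let $z_n$ be the conditional mean of $g_n$ given the earlier batches. Then $z_n\in\partial\f(p_n)$, so
\begin{equation}\label{eq:fenchel}
\ip{z_n}{x_n}=\Delta(x_n)+\Psi(z_n).
\end{equation}
Also $\E R_N=\E\sum\Delta(x_n)$. Unspecified constants may depend on $P$, $T$, $E$ and $K$, but not on $N$.

\subsection{A Finite-Time Bound}

\begin{prop}\label{prop:finite}\textbf{(Finite-Time Regret)}
If \eqref{eq:qg} holds, then self-tuning ALF-LB satisfies, for all $N$,
\[
\E R_N\le\frac{16\sigma^2}\mu\Big(1+\ln N+8\ln\frac{16\sigma}\mu\Big).
\]
If also the tokens are independent and $\nabla\f$ is $\lambda$-Lipschitz, then
\[
\E R_N\le\frac{32\sigma^2}\mu\Big(\frac{\ln N}T+1+\ln\frac{64\lambda}\mu+8\ln\frac{16\sigma}\mu\Big).
\]
\end{prop}
\begin{proof}
Some point of $D$ is at distance at least $2$ from $p^*$, and $\Delta(x)\le\sigma\|x\|$. So $\mu\le\sigma$. By \eqref{eq:trim} and \eqref{eq:fenchel}, $\E R_N\le\sigma\E\mathcal L_N$. Apply Theorem~\ref{thm:path}a with $\beta=4\sigma/\mu$ and use $\frac\mu4\E X_N\le\frac12\E R_N$. This yields
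\[
\E R_N\le\frac{16}\mu\Big(\sum\frac{\E\|g_n\|^2}n+8\sigma^2\ln\frac{16\sigma}\mu\Big),
\]
which proves the first bound. Under the extra assumptions, $\|z_n\|^2\le2\lambda\Delta(x_n)$ and so $\E\|g_n\|^2\le\sigma^2/T+2\lambda\E\Delta(x_n)$. Use this for $n>64\lambda/\mu$, noting that $\lambda\ge\mu$. The terms in $\Delta$ then contribute at most $\frac12\E R_N$, and the second bound follows.
\end{proof}

\subsection{Localization of the Iterates}

\begin{lem}\label{lem:loc}\textbf{(Moment Bounds)}
Assume \eqref{eq:qg}, and let $\tau=\sup\{n:w_n\ne p_n\}$, with $\sup\emptyset=0$. Then
\[
\E[X_N+V_N]=O(\ln N),\qquad \E\tau^4<\infty,\qquad\sum_{n=1}^\infty\E\|x_n\|^4<\infty .
\]
Moreover, $\E\big[\sum\|\bar z_n\|^q+N\|\bar z_N\|^q\big]$ is $O(\ln N)$ for $q=2$ and $O(1)$ for $q=4$.
\end{lem}
\begin{proof}
Given the past, $\ip{z_n-g_n}{x_n}$ is centered and lies in an interval of length $2\sigma\|x_n\|$. Let $Y_N=\sum\ip{z_n-g_n}{x_n}-\frac\mu4X_N$. By Hoeffding's lemma, $\exp(\mu Y_N/(2\sigma^2))$ is a supermartingale starting at $1$. The maximal inequality shows that $\Xi=\sup_{N\ge0}Y_N$ satisfies $\Pr(\Xi>t)\le e^{-\mu t/(2\sigma^2)}$. By \eqref{eq:qg}, \eqref{eq:trim} and \eqref{eq:fenchel},
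\begin{equation}\label{eq:Llow}
\sigma\mathcal L_N\ge\tfrac\mu4X_N-\Xi\qquad\text{for all }N.
\end{equation}
Put $\Lambda_N=1+\ln N+\Xi$. Theorem~\ref{thm:path}a with $\beta=8\sigma/\mu$, together with Lemma~\ref{lem:avg}, gives
\[
X_N+Q_N+V_N\le C\Lambda_N .
\]
This proves the first claim.

By \eqref{eq:acc1} and \eqref{eq:Llow}, $\mathcal G_N\le C\Lambda_N$. Since $\|\theta_{N+1}\|^2\le\|Z_N\|^2/\sqrt{V_N}$, \eqref{eq:gain} now gives $b_{N+1}+\|\theta_{N+1}\|^2\le C\Lambda_N$. Using Lemma~\ref{lem:avg} again,
\[
\|x_{N+1}\|\le\|w_{N+1}-p^*\|\le\|\bar x_N\|+(b_{N+1}+\|\theta_{N+1}\|)\phi_{N+1}\le C\Lambda_N^{3/2}N^{-1/2}.
\]
Hence the fourth moments of $\|x_n\|$ are summable. Since $p^*$ is interior to $D$, the event $w_{N+1}\notin D$ forces $\Lambda_N\ge cN^{1/3}$. Its probability is $O(e^{-c'N^{1/3}})$, so $\E\tau^4<\infty$.

Finally,
\[
\|\bar z_n\|\le\sigma\|\bar h_n\|+2\sigma\tau/n+\|\bar g_n-\bar z_n\| .
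\]
By Azuma's inequality, the last term has $q$-th moment $O(n^{-q/2})$. For the first term, use $\sum\|\bar h_n\|^2\le2Q_N$ and $n\|\bar h_n\|^2\le Q_n\le C\Lambda_n$. Both claims on $\bar z_n$ follow.
\end{proof}

\subsection{The Exact Logarithmic Regret Bound}

\begin{thm}\label{thm:main}\textbf{(Regret with the Optimal Constant)}
For every regular law $P$, self-tuning ALF-LB satisfies
\[
\limsup_{N\to\infty}\frac{\E R_N}{\ln N}\le\Copt(P).
\]
\end{thm}
\begin{proof}
Let $r_N=\E R_N$, and define the \emph{conjugate regret} $r_N'=\E\sum\Psi(z_n)$. Both are nonnegative, and $r_N=O(\ln N)$ by Proposition~\ref{prop:finite}. By \eqref{eq:fenchel},
\[
r_N+r_N'=\E\sum\ip{z_n}{x_n}=\E\sum\ip{g_n}{x_n}.
\]
Fix $\delta>0$ and let $B=J+\delta I$. Lemmas~\ref{lem:reg}a and~\ref{lem:loc} give
\begin{equation}\label{eq:XB}
\E X_N(B)\le2r_N+O(1).
\end{equation}
In this proof, $O(\cdot)$ may depend on $\delta$ and on the integer $j$ chosen below.

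\medskip\noindent\emph{Step 1: the conjugate regret has the right constant.}
By \eqref{eq:trim}, Theorem~\ref{thm:path}b applied to $\sigma B$, and Lemma~\ref{lem:loc},
\[
r_N+r_N'\le\tfrac12\E X_N(B)+\tfrac12\sum\frac{\E\|\sigma h_n\|_B^2}n+O(\sqrt{\ln N}).
\]
The function $f(\cdot\,;\Gamma)$ is a maximum of finitely many affine functions. So there is a measurable $\rho(\Gamma)>0$ such that $\partial f(p;\Gamma)\subseteq\partial f(p^*;\Gamma)$ whenever $\|p-p^*\|<\rho(\Gamma)$. By Lemma~\ref{lem:loc}, with probability tending to one we have $n>\tau$ and $\|x_n\|<\rho(\Gamma_n)$. On that event, Lemma~\ref{lem:reg}c gives $\|\sigma h_n\|_J=\|g^*(\Gamma_n)\|_J$. Hence
\[
\E\|\sigma h_n\|_B^2\le2\Copt(P)+\delta\sigma^2+o(1).
\]
Cancel $r_N$ using \eqref{eq:XB}, and then let $\delta\to0$. We obtain
\begin{equation}\label{eq:conj}
\limsup_{N\to\infty}r_N'/\ln N\le\Copt(P).
\end{equation}

For a quadratic $\Delta$ we would have $\Psi(z_n)=\Delta(x_n)$, and the proof would end here. Near a kink this equality fails, and $z_n$ need not be small. The remaining steps recover the equality on average.

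\medskip\noindent\emph{Step 2: moving an average from the biases to the gradients.}
Fix $j\ge2$, put $a=2^j$, and take $N>a$. Write $y_n=y_n^j-p^*$, and let $\sum'$ denote a sum over $a<n\le N$. Since $y^j_{n-1}\in D$, \eqref{eq:trim} and Theorem~\ref{thm:path}c give
\[
\E\sum c_n\ip{z_n}{x_n-y_{n-1}}\le O(\sqrt{\ln N}).
\]
The terms with $n\le a$ are $O(1)$. Replacing $c_n$ by $1$ in the others costs at most $\sigma\E\sum'\|x_n-y_{n-1}\|/n$. This is $O(\sqrt{\ln N})$ by Cauchy--Schwarz and \eqref{eq:avg}. Thus
\[
r_N+r_N'\le\E{\sum}'\ip{z_n}{y_{n-1}}+O(\sqrt{\ln N}).
\]
Define backward averages by
\[
s_N=0,\qquad (n-1)s_{n-1}=(n-j)s_n+(j-1)z_n\quad(a<n\le N).
\]
Each is a convex combination of $0$ and the $z_n$, so $\|s_n\|\le\sigma$. Using $(n-j)y_{n-1}=ny_n-jx_n$, we get
\[
(j-1)\ip{z_n}{y_{n-1}}=(n-1)\ip{s_{n-1}}{y_{n-1}}-n\ip{s_n}{y_n}+j\ip{s_n}{x_n}.
\]
The first two terms on the right telescope to $a\ip{s_a}{y_a}=O(1)$. By Cauchy--Schwarz,
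\begin{equation}\label{eq:cs}
r_N+r_N'\le\frac j{j-1}\Big(\E X_N(B)\cdot\E{\sum}'\|s_n\|_B^2\Big)^{1/2}+O(\sqrt{\ln N}).
\end{equation}

\medskip\noindent\emph{Step 3: the averaged gradients are small.}
Suppose that $(n-1)t_{n-1}=(n-j)t_n+(j-1)v_n$ for $a<n\le N$. Let $\varphi\ge0$ be convex and finite at $t_N$ and at each $v_n$. Apply Jensen's inequality to each step and sum. This gives
\begin{equation}\label{eq:jensen}
j{\sum}'\varphi(t_n)\le(j-1){\sum}'\varphi(v_n)+N\varphi(t_N).
\end{equation}
With $t_n=s_n$, $v_n=z_n$ and $\varphi=\Psi$, we get $\E\sum'\Psi(s_n)\le r_N'$.

Because $z_n+(n-1)\bar z_{n-1}=n\bar z_n$, the sequence $t_n=s_n+(j-1)\bar z_n$ satisfies the same recursion with $v_n=j\bar z_n$. Its final value is $t_N=(j-1)\bar z_N$. Apply \eqref{eq:jensen} to it with $\varphi=\|\cdot\|^q$ for $q=2,4$. By Lemma~\ref{lem:loc} and the triangle inequality,
\[
\E{\sum}'\|s_n\|^2\le C_j\ln N,\qquad\E{\sum}'\|s_n\|^4\le C_j,
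\]
where $C_j$ does not depend on $\delta$. Lemma~\ref{lem:reg}a now gives
\begin{equation}\label{eq:sB}
\E{\sum}'\|s_n\|_B^2\le2r_N'+2\delta C_j\ln N+O(1).
\end{equation}

\medskip\noindent\emph{Step 4: the two regrets agree.}
The sequence $(r_N,r_N')/\ln N$ is bounded. Let $(r,r')$ be any limit point. By \eqref{eq:XB}, \eqref{eq:cs} and \eqref{eq:sB},
\[
r+r'\le\frac{2j}{j-1}\sqrt{r\,(r'+\delta C_j)} .
\]
Let $\delta\to0$ and then $j\to\infty$. We get $r+r'\le2\sqrt{rr'}$, which forces $r=r'$. The theorem follows from \eqref{eq:conj}.
\end{proof}

\section{Optimality for Almost Every Score Law}\label{sec:opt}

A policy that always plays $p^*$ has zero regret under $P$. A lower bound must therefore let the law vary. We vary it by an arbitrarily small reweighting.

\subsection{Random Reweightings}

Fix any law $P$ and any $\varepsilon\in(0,\frac12]$. Choose functions $\psi_1,\psi_2,\dots$ with $|\psi_i|\le2^{-i}$ and $\E_P\psi_i=0$. We require them to be linearly independent in $L^2(P)$ and to span a dense subspace of the centered functions. Let $\omega_1,\omega_2,\dots$ be independent and uniform on $(-\varepsilon,\varepsilon)$, and set
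\[
dP_\omega=\Big(1+\sum_i\omega_i\psi_i\Big)\,dP .
\]
``Almost every $\omega$'' refers to this distribution. If the list of functions is finite, read $d\to\infty$ below as taking $d$ equal to its length. If it is empty, $P$ is a point mass and the lower bound is trivial.

The expected objective $\f_\omega(p)$ is affine in $\omega$, so $W(\omega)=-\min_p\f_\omega(p)$ is convex. Write $\ell(\omega,p)=\f_\omega(p)+W(\omega)\ge0$ for the excess loss. For $v\in\R^d$, let $\omega+v$ denote the shift of the first $d$ coordinates.

Alexandrov's theorem states that a finite convex function on an open subset of $\R^d$ has a second-order Taylor expansion almost everywhere. By Fubini's theorem, almost every $\omega$ is therefore \emph{typical}: for each $d$, the map $v\mapsto W(\omega+v)$ has such an expansion at $0$, with a Hessian $H_d$.

Given $\omega$, let $p^*$, $g^*$, $\Delta$ and $\Psi$ refer to $P_\omega$, and put
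\[
\chi=\frac{(\psi_1,\dots,\psi_d)^\top}{1+\sum_i\omega_i\psi_i},\qquad
\mathcal I_d=\E_\omega[\chi\chi^\top]\succ0,\qquad
\Sigma_d=\E_\omega[g^*\chi^\top].
\]
Then $dP_{\omega+v}=(1+\ip v\chi)\,dP_\omega$ and $\|\chi\|\le2$.

\begin{lem}\label{lem:tilt}\textbf{(Reweighting and the Conjugate)}
Let $\omega$ be typical.
\begin{enumerate}[label=\alph*.]
\item As $d\to\infty$, $\Sigma_d\mathcal I_d^{-1}\Sigma_d^\top\to\operatorname{Cov}_\omega(g^*)$.
\item If $P_\omega$ is regular, then $H_d=\Sigma_d^\top J\Sigma_d$ for every $d$.
\item If $\operatorname{Cov}_\omega(g^*)$ is positive definite on $\Z$, then $P_\omega$ is regular.
\end{enumerate}
\end{lem}
\begin{proof}
The vector $\Sigma_d\mathcal I_d^{-1}\chi$ is the $L^2(P_\omega)$ projection of $g^*$ onto the span of the coordinates of $\chi$. Since $dP_\omega/dP\in[\frac12,\frac32]$, these spans increase to a dense subspace of the centered functions. This proves (a).

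The remainder $e(x)=f(p^*+x;\Gamma)-f(p^*;\Gamma)-\ip{g^*}x$ is nonnegative, and its $P_\omega$-mean is $\Delta(x)$. If $2\|v\|\le t<1$, its $P_{\omega+v}$-mean therefore lies between $(1-t)\Delta(x)$ and $(1+t)\Delta(x)$. Also,
\[
\ell(\omega+v,p^*)=\sup_{x\in\Z}\big\{-\ip{\Sigma_dv}x-\E_{\omega+v}\,e(x)\big\}.
\]
It follows that
\begin{equation}\label{eq:sand}
(1+t)\,\Psi\Big(\frac{-\Sigma_dv}{1+t}\Big)\le\ell(\omega+v,p^*)\le(1-t)\,\Psi\Big(\frac{-\Sigma_dv}{1-t}\Big).
\end{equation}
The middle term is nonnegative, vanishes at $v=0$, and differs from $W(\omega+v)$ by an affine function. So it equals $\frac12\|v\|_{H_d}^2+o(\|v\|^2)$. Taking $t=2\|v\|$ proves (b).

For (c), use (a) to choose $d$ such that $\Sigma_d$ maps onto $\Z$, and let $U$ be a linear right inverse. For small $z$, put $t=4\|Uz\|$ and $v_\pm=-(1\pm t)Uz$. Then $2\|v_\pm\|\le t$, and \eqref{eq:sand} gives
\[
\frac{\ell(\omega+v_-,p^*)}{1-t}\le\Psi(z)\le\frac{\ell(\omega+v_+,p^*)}{1+t}.
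\]
Both bounds equal $\frac12\|Uz\|_{H_d}^2+o(\|z\|^2)$.
\end{proof}

\subsection{Regularity Holds Almost Everywhere}

\begin{thm}\label{thm:generic}\textbf{(Generic Regularity)}
If $P$ has full support, then $P_\omega$ is regular for almost every $\omega$.
\end{thm}
\begin{proof}
Each $P_\omega$ has full support. By Lemma~\ref{lem:tilt}c, it suffices to show that any $a\in\Z$ with $\ip a{g^*}=0$ almost surely is zero.

Call a set $S$ \emph{attainable} if it is the unique Top-$K$ set of $\gamma+p^*$ for some $\gamma\in\mathcal S$. With positive probability, such a set is the unique choice of every token in the batch. Then $g^*=T\ones_S-L\ones$, so $\sum_{k\in S}a_k=0$. Sort the experts so that $p_1^*\ge\dots\ge p_E^*$. We claim that the following sets are attainable:
\begin{enumerate}[label=(\roman*)]
\item $\{1,\dots,K-1\}\cup\{l\}$ for each $l\ge K$;
\item each $K$-element subset of $\{1,\dots,K+1\}$.
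\end{enumerate}
Given the claim, (i) yields $a_K=\dots=a_E$ and (ii) yields $a_1=\dots=a_{K+1}$. Hence $a=0$.

Recall from Lemma~\ref{lem:min}c that $p_1^*-p_E^*<1$. On the cube, $\gamma=\ones_S$ attains any $S$. On the simplex, a set in (i) is attained by giving a small positive score to each of $1,\dots,K-1$ and the remaining mass to $l$.

For (ii), note that $\E g_1^*=0<T-L$. So some $\gamma$ in the simplex with $\gamma_1>0$ has a Top-$K$ set $S'$ that omits expert $1$. Then $\gamma_k>p_1^*-p_k^*$ for all $k\in S'$. For any $S$ in (ii), the ordering gives
\[
\sum_{k\in S}(p_1^*-p_k^*)\le\sum_{k\in S'}(p_1^*-p_k^*)<1 .
\]
Some probability vector supported on $S$ therefore lifts every member of $S$ strictly above $p_1^*$. That vector attains $S$.
\end{proof}

\subsection{A Matching Lower Bound}

\begin{thm}\label{thm:lower}\textbf{(Lower Bound for All Policies)}
Fix any $P$ and any policy, which may know $P$ and see all past scores. For almost every $\omega$ such that $P_\omega$ is regular,
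\[
\limsup_{N\to\infty}\frac{\E_\omega R_N}{\ln N}\ge\Copt(P_\omega).
\]
\end{thm}
\begin{proof}
Fix integers $d,k\ge1$. Condition on the coordinates of $\omega$ after the $d$-th, so that $\omega$ ranges over $(-\varepsilon,\varepsilon)^d$. With $Y\sim\mathcal N(0,\mathcal I_d^{-1})$, define
\[
\varrho_n(\omega)=\E_\omega\min\{k,\,n\,\ell(\omega,p_{n+1})\},\qquad
c(\omega)=\E\min\{k,\,\tfrac12\|Y\|_{H_d}^2\}.
\]
We first show that, for every open box $O$ in the parameter set,
\begin{equation}\label{eq:bayes}
\liminf_{n\to\infty}\int_O\varrho_n\ge\int_Oc .
\end{equation}
Put the uniform prior on $O$. Let $\pi_n$ be the infimum over $p$ of the posterior mean of $\min\{k,n\,\ell(\cdot,p)\}$ after $n$ batches. Then $\int_O\varrho_n\ge\int_O\E_\omega\pi_n\,d\omega$. By Fatou's lemma, it suffices to prove $\liminf_n\E_\omega\pi_n\ge c(\omega)$ at each $\omega\in O$ where $H_d$ exists.

We use the Bernstein--von Mises theorem \citep[Theorem~10.1]{vdv}. It requires differentiability in quadratic mean, nonsingular information, a continuous positive prior density, and uniformly consistent tests against the complement of each neighborhood of $\omega$. Our densities are affine in the parameter and bounded above and below, and the information is $\mathcal I_d$. The sample mean of $(\psi_1,\dots,\psi_d)$ supplies the tests, since its expectation is an injective affine function of the parameter. The conclusion is that, under $P_\omega$, the posterior law of $v=\sqrt n(\omega'-\omega)$ is within $o_P(1)$ in total variation of $\mathcal N(m_n,\mathcal I_d^{-1})$, for a tight sequence $m_n$.

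Fix a radius $\rho$. On the ball $\|v\|\le\rho$, the expansion of $W$ gives
\[
\big|n\,\ell(\omega+v/\sqrt n,p)-q(v)\big|\le\eta_n .
\]
Here $q$ is $\frac12\|v\|_{H_d}^2$ plus an affine function depending on $n$ and $p$. The error $\eta_n\to0$ does not depend on $p$, because $\f_\omega(p)$ is exactly affine in $\omega$. Let $v_0$ minimize $q$ on the ball. Since $\ell\ge0$, we have $q(v_0)\ge-\eta_n$. First-order optimality of $v_0$ then gives
\[
n\,\ell(\omega+v/\sqrt n,p)\ge\tfrac12\|v-v_0\|_{H_d}^2-2\eta_n\qquad(\|v\|\le\rho).
\]
Anderson's lemma \citep[Lemma~8.5]{vdv} states that shifting a centered Gaussian cannot decrease the mean of a nonnegative function with symmetric convex sublevel sets. Therefore
\[
\pi_n\ge c(\omega)-k\Pr\big(\|Y+m_n\|>\rho\,\big|\,m_n\big)-o_P(1).
\]
Since $0\le\pi_n\le k$, we may take expectations and let $n\to\infty$ and then $\rho\to\infty$. This proves \eqref{eq:bayes}.

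Now put $\bar\varrho=\limsup_N(\ln N)^{-1}\sum_{n<N}\varrho_n/n$. As $0\le\varrho_n\le k$, the reverse Fatou lemma and \eqref{eq:bayes} give $\int_O\bar\varrho\ge\int_Oc$ for every $O$. So $\bar\varrho\ge c$ almost everywhere. Also $\E_\omega R_N\ge\sum_{n<N}\varrho_n(\omega)/n$. Let $k\to\infty$ and remove the conditioning. For almost every $\omega$ and all $d$, we obtain
\[
\limsup_{N\to\infty}\frac{\E_\omega R_N}{\ln N}\ge\tfrac12\tr(H_d\mathcal I_d^{-1}).
\]
If $P_\omega$ is regular, Lemma~\ref{lem:tilt}b shows that the right side is $\frac12\tr(J\Sigma_d\mathcal I_d^{-1}\Sigma_d^\top)$. By Lemma~\ref{lem:tilt}a, this tends to $\Copt(P_\omega)$.
\end{proof}

\subsection{Some Laws Must Be Excluded}

\begin{prop}\label{prop:baire}\textbf{(No Logarithmic Regret for All Laws)}
Let $E=2$ and $K=T=1$. For every policy and every $a\in(0,\frac12)$, some law with a density on $(0,1)^2$ has $\sup_N\E R_N/N^a=\infty$.
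\end{prop}
\begin{proof}
The densities form a complete metric space in $L^1$. On it, $\E R_N$ is lower semicontinuous, by Fatou's lemma along almost everywhere convergent subsequences. So the sets $\mathcal P_k=\{\E R_N\le kN^a\text{ for all }N\}$ are closed. By Baire's theorem, it suffices to show that each has empty interior.

With $s=p_1-p_2$ and $Y=\gamma_2-\gamma_1$, we have $f=\frac12|s-Y|+\frac12(\gamma_1+\gamma_2)$. Take any density, and let $m$ be a median of $Y$. Let $P^\pm$ mix its conditional laws on $\{Y>m+r\}$ and $\{Y<m-r\}$, with weights $\frac12\pm t$ and $\frac12\mp t$. Set $t=1/(8\sqrt N)$. For a small fixed $r>0$ and all large $N$, both laws lie in any prescribed neighborhood of the original density.

On $[m-r,m+r]$, the expected objective under $P^\pm$ has slope $\mp t$ in $s$. So the excess loss is at least $rt$ under $P^+$ if $s\le m$, and at least $rt$ under $P^-$ if $s>m$. The relative entropy between the $N$-fold products is at most $16t^2N=\frac14$. By Pinsker's inequality, their total variation distance is below $\frac12$. The two expected regrets therefore sum to at least $Nrt/2=r\sqrt N/16$. For large $N$, one of $P^\pm$ lies outside $\mathcal P_k$.
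\end{proof}

\subsection{The Exact Regret}

\begin{thm}\label{thm:exact}\textbf{(Exact Regret of Load Balancing)}
Let $P$ have full support. For almost every $\omega$, the law $P_\omega$ is regular and self-tuning ALF-LB satisfies
\[
\limsup_{N\to\infty}\frac{\E_\omega R_N}{\ln N}=\Copt(P_\omega)<\infty .
\]
For any other policy, the same upper limit is at least $\Copt(P_\omega)$ for almost every $\omega$.
\end{thm}
\begin{proof}
Combine Theorems~\ref{thm:main}, \ref{thm:generic} and~\ref{thm:lower}.
\end{proof}

\begin{rem}\textbf{(Independent Tokens)}
Theorem~\ref{thm:exact} also holds when the tokens are i.i.d.\ and only the law of a single token is reweighted. In that model $\Psi_T(z)=T\Psi_1(z/T)$, where the subscript is the batch size. So $J_T=J_1/T$, while $g^*$ can be taken to be a sum of $T$ independent centered vectors. Neither regularity nor $\Copt$ depends on $T$. A batch policy is a single-token policy that changes its biases every $T$ steps, and expected regret is nondecreasing in the horizon. The lower bound therefore follows from the case $T=1$. Reweighting does not preserve independence across experts, so we claim no lower bound within that narrower model.
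\end{rem}

\begin{thebibliography}{99}\small

\bibitem[Asgari(2026)]{asgari} K.~Asgari. Gradient-only online convex optimization with a single quadratic leader. arXiv:2610.00190, 2026.

\bibitem[Cutkosky(2019)]{cut19} A.~Cutkosky. Combining online learning guarantees. \emph{COLT}, 2019.

\bibitem[Cutkosky(2020)]{cut20} A.~Cutkosky. Parameter-free, dynamic, and strongly-adaptive online learning. \emph{ICML}, 2020.

\bibitem[Cutkosky and Orabona(2018)]{co} A.~Cutkosky and F.~Orabona. Black-box reductions for parameter-free online learning in Banach spaces. \emph{COLT}, 2018.

\bibitem[Davis et~al.(2024)]{davis} D.~Davis, D.~Drusvyatskiy, and L.~Jiang. Asymptotic normality and optimality in nonsmooth stochastic approximation. \emph{Annals of Statistics}, 2024. arXiv:2301.06632.

\bibitem[Drusvyatskiy et~al.(2016)]{dil} D.~Drusvyatskiy, A.~D. Ioffe, and A.~S. Lewis. Generic minimizing behavior in semialgebraic optimization. \emph{SIAM Journal on Optimization}, 2016.

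\bibitem[Duchi and Ruan(2021)]{duchi} J.~Duchi and F.~Ruan. Asymptotic optimality in stochastic optimization. \emph{Annals of Statistics}, 2021. arXiv:1612.05612.

\bibitem[Gao et~al.(2025)]{gao} W.~Gao, Y.-C. Chu, Y.~Ye, and M.~Udell. Gradient methods with online scaling. \emph{COLT}, 2025.

\bibitem[Genans et~al.(2025)]{genans} F.~Genans, A.~Godichon-Baggioni, F.-X. Vialard, and O.~Wintenberger. Stochastic optimization in semi-discrete optimal transport: Convergence analysis and minimax rate. arXiv:2510.25287, 2025.

\bibitem[Han and Zhong(2025)]{hz} X.~Y. Han and Y.~Zhong. A theoretical framework for auxiliary-loss-free load balancing of sparse mixture-of-experts in large-scale AI models. arXiv:2512.03915, 2025.

\bibitem[Hou and Yurtsever(2026)]{hou} Y.~Hou and A.~Yurtsever. Rethinking MoE load balancing as feedback control. arXiv:2611.09252, 2026.

\bibitem[Jin et~al.(2026)]{jin} P.~Jin, Z.~Qiu, Z.~Wang, et~al. ID Balancing: Stable training of extremely sparse MoE via PID-based load control. arXiv:2609.39137, 2026.

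\bibitem[Lai and Robbins(1979)]{lai} T.~L. Lai and H.~Robbins. Adaptive design and stochastic approximation. \emph{Annals of Statistics}, 1979.

\bibitem[Le~Cam(1953)]{lecam} L.~Le~Cam. On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. \emph{University of California Publications in Statistics}, 1953.

\bibitem[Neitemeier et~al.(2026)]{neit} P.~Neitemeier, J.~Li, A.~Serra, P.~Scholl, and S.~Maskey. Exact quantile balancing and load-error injection for mixture-of-experts. arXiv:2609.28053, 2026.

\bibitem[Polyak and Juditsky(1992)]{pj} B.~T. Polyak and A.~B. Juditsky. Acceleration of stochastic approximation by averaging. \emph{SIAM Journal on Control and Optimization}, 1992.

\bibitem[Rissanen(1984)]{rissanen} J.~Rissanen. Universal coding, information, prediction, and estimation. \emph{IEEE Transactions on Information Theory}, 1984.

\bibitem[Shamir and Zhang(2013)]{shamir} O.~Shamir and T.~Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. \emph{ICML}, 2013.

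\bibitem[Shazeer et~al.(2017)]{shazeer} N.~Shazeer, A.~Mirhoseini, K.~Maziarz, et~al. Outrageously large neural networks: The sparsely-gated mixture-of-experts layer. \emph{ICLR}, 2017.

\bibitem[van~der Vaart(1998)]{vdv} A.~W. van~der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem[van Erven and Koolen(2016)]{metagrad} T.~van Erven and W.~M. Koolen. MetaGrad: Multiple learning rates in online learning. \emph{NeurIPS}, 2016.

\bibitem[Wang et~al.(2019)]{maler} G.~Wang, S.~Lu, and L.~Zhang. Adaptivity and optimality: A universal algorithm for online convex optimization. \emph{UAI}, 2019.

\bibitem[Wang et~al.(2024)]{wang} L.~Wang, H.~Gao, C.~Zhao, X.~Sun, and D.~Dai. Auxiliary-loss-free load balancing strategy for mixture-of-experts. arXiv:2408.15664, 2024.

\bibitem[Wei(1987)]{wei} C.~Z. Wei. Multivariate adaptive stochastic approximation. \emph{Annals of Statistics}, 1987.

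\bibitem[Zhang et~al.(2026)]{zhang} W.~Zhang, W.~Gao, Y.~Ye, and M.~Udell. Stochastic gradient methods with online scaling. arXiv:2609.11751, 2026.

\end{thebibliography}
\end{document}
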